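\documentclass[11pt, onecolumn, a4paper]{article}

\usepackage{amssymb, amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LRQ}{\mathrm{LRQ}}

\begin{document}

\title{Fault Isolation in Interleaved Shapers: \\ $t+1$ Parallel FIFO Queues for $t$ Misbehaving Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interleaved shaping re-shapes many flows in one FIFO queue. Behind a FIFO system it does so ``for free'', that is, without increasing the worst-case delay. This guarantee presumes that every flow obeys its contract: one misbehaving flow can make the delay of the others unbounded.
In this paper, we determine how many parallel FIFO queues are needed to restore the contracts exactly when it is not known which flows can be trusted. We introduce $\LRQ_k$, a $k$-queue version of the Length Rate Quotient (LRQ) algorithm. With $k=t+1$, it shapes any number of well-behaved flows for free, whatever $t$ unidentified flows do, for LRQ, token bucket and all other Pi-regular contracts. Conversely, take $t+1$ LRQ flows with continuously variable packet lengths and any positive upstream delay bound. Then no shaper with $t$ queues can guarantee the well-behaved flows even lossless bounded delay, whatever its dropping rule.
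More generally, for any family of candidate sets of well-behaved flows and non-trivial contracts, the least number of queues for shaping for free is the \emph{height} of the family. Under a granularity condition on the flows, the least number for bounded delay is its \emph{breadth}.
As a stand-alone element, $\LRQ_k$ has bounded delay for leaky-bucket inputs of normalized load at most $1$ per flow and $k$ in total, and no $k$-queue shaper carries more when bursts are long. Finally, the known end-to-end latency bound for networks of interleaved shapers is shown to survive $t$ misbehaving flows per shaper, in any topology, when $\LRQ_{t+1}$ is used.
\end{abstract}

{\bf Keywords:} Interleaved Shaping; Length Rate Quotient (LRQ); Fault Isolation; Time-Sensitive Networking (TSN); Deterministic Networking (DetNet); Asynchronous Traffic Shaping; Interleaved Regulator

\section{Introduction}\label{sec-1}

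Interleaved shaping, due to Specht and Samii \cite{SS16}, provides per-flow shaping without per-flow queues. All flows share one FIFO queue, whose head packet waits until the contract of its own flow lets it go. If the flows obeyed their contracts before entering a FIFO system, such a shaper placed after the system does not increase the worst-case delay. This ``shaping-for-free'' property was proved for a wide class of contracts by Le Boudec \cite{LB18}. It underlies Asynchronous Traffic Shaping in IEEE Time-Sensitive Networking (TSN) \cite{Qcr}.

Sharing a queue gives up isolation between flows. The queue allocation rules of \cite{SS16} separate different input links, but not the flows of one link. Jiang \cite{Jiang21} studied interleaved Length Rate Quotient (LRQ) shapers as stand-alone elements. He bounded their delay when the normalized loads of the flows sum to at most one. He also suggested dropping excess packets, so that a non-conformant flow cannot hold up the others. That suggestion relies on the conformant flows reaching the shaper undistorted, which is not so behind a queue.

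Several works show how fragile the single queue is. With three or more flows, its delay can be unbounded under non-ideal clocks \cite{TLB20}, after packet elimination \cite{TML22}, and after other non-FIFO systems \cite{TLB23}. The remedies examined in \cite{Lub25} include enlarging the contracts, separating the flows, and dropping packets that would wait too long. These results concern the standard algorithm. They leave open whether some other algorithm can have both the isolation of per-flow queues and the small queue count of interleaved shaping.

This paper answers that question for shapers built from parallel FIFO queues. The results are as follows.
\begin{itemize}
\item We introduce $\LRQ_k$. A packet follows its own flow if that flow was the last to use some queue, and otherwise joins the queue that empties first. With $t+1$ queues, shaping is free for all well-behaved flows in the presence of $t$ arbitrary ones (Theorem \ref{th-iso}, Corollary \ref{cor-free}). The algorithm need not identify the misbehaving flows, drop their packets, or know the upstream delay.
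\item As a stand-alone element, $\LRQ_k$ carries a total normalized load of $k$, with an explicit delay bound. No $k$-queue shaper carries more when bursts are long (Theorems \ref{th-db} and \ref{th-cap}). The case $k=1$ of the bound is Theorem 2 of \cite{Jiang21}.
\item For an arbitrary family of candidate sets of well-behaved flows, we find the exact number of queues needed for shaping for free and, under a granularity condition, for bounded delay (Theorems \ref{th-height} and \ref{th-breadth}). With $t$ misbehaving flows among at least $t+1$, both numbers are $t+1$. The lower bounds allow the shaper to drop packets and to know the future. In particular, under that condition, no dropping rule makes a single queue tolerate even one misbehaving flow.
\item The end-to-end (e2e) latency bound of \cite{Jiang21} survives misbehaving flows (Corollary \ref{cor-e2e}). Suppose $M$ input links, each with more than $t$ flows, carry at most $t$ misbehaving flows in total. Then shaping for free takes exactly $M(t+1)$ queues, while bounded delay takes exactly $M+t$ under the granularity condition (Theorem \ref{th-pool}).
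\end{itemize}

As in \cite{SS16, LB18, Jiang21}, the analysis works directly with packet times. Several ingredients are classical. Ignoring the $t$ most extreme values is standard in fault-tolerant agreement \cite{DLPSW86}, and general families of fault sets are used in secure computation \cite{HM00}. The link between parallel queues and decreasing subsequences is from \cite{EI71, Tarjan72}. Our reference system for the stand-alone analysis is a variant of the multi-server recursion of \cite{KW55}. Dynamic assignment of flows to a few FIFO queues is used for flow control in \cite{BFC22}. To our knowledge, the shaper $\LRQ_k$ and the queue counts above are new.

Section \ref{sec-2} presents the algorithm and the models. Section \ref{sec-3} gives the properties of $\LRQ_k$, and Section \ref{sec-4} those of general multi-queue shapers. Section \ref{sec-5} applies them to e2e latency, and Section \ref{sec-6} concludes. The proofs are in the appendix.

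\section{The $\LRQ_k$ Algorithm and Preliminaries}\label{sec-2}

\subsection{Notation}

Let $\F$ be a finite set of flows. An \emph{input} is a finite or infinite sequence of packets $p^1, p^2, \dots$ with arrival times $0 \le a^1 \le a^2 \le \cdots$. Packet $p^j$ has flow $f_{(j)}$, length $l^j>0$ and departure time $d^j$. A superscript $f,i$ refers to the $i$-th packet of flow $f$, and $l^{f,max}$ is the maximum packet length of $f$. The maximum of an empty set is $-\infty$, and so is the $k$-th largest of fewer than $k$ numbers. The letter $t$ always denotes a number of misbehaving flows.

Each flow has a \emph{contract}. Given times $x$ for its first $i-1$ packets, the contract specifies the earliest time $E^{f,i}(x)$ allowed for the $i$-th, with $E^{f,1}=-\infty$. The times are \emph{conformant} if $x^{f,i} \ge E^{f,i}(x)$ for all $i$. We write $E^j$ for $E^{f,i}$ when $p^j$ is the $i$-th packet of $f$. The LRQ contract with rate $r^f$ is
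\begin{equation}\label{eq-lrq}
E^{f,i}(x) = x^{f,i-1} + \frac{l^{f,i-1}}{r^f}.
\end{equation}
The token bucket contract with rate $r^f$ and depth $\beta^f \ge l^{f,max}$ is
\begin{equation}\label{eq-tb}
E^{f,i}(x) = \max\Big\{ x^{f,i-1},\ \max_{m<i} \Big[ x^{f,m} + \frac{l^{f,m}+\dots+l^{f,i}-\beta^f}{r^f} \Big] \Big\}.
\end{equation}
In general, $E^{f,i}$ for $i \ge 2$ may be any real function of the first $i-1$ times and the first $i$ lengths such that $E^{f,i}(x) \ge x^{f,i-1}$ and, for every real $c$,
\begin{equation}\label{eq-mono}
x^{f,m} \le z^{f,m}+c \ \text{ for all } m<i \quad \Longrightarrow \quad E^{f,i}(x) \le E^{f,i}(z)+c .
\end{equation}
These are the Pi-regularity constraints of \cite{LB18}, with the packet order of the flow included. Unless a contract is named, the results hold for all of them.

\subsection{The $\LRQ_k$ Shaping Algorithm}

\subsubsection{The algorithm}

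The shaper has $k$ FIFO queues. For each queue it remembers the flow (the \emph{owner}) and the departure time (the \emph{tail}) of the packet most recently appended, even after that packet has left. Algorithm \ref{alg} fixes the departure time of a packet when it arrives. Packets with equal departure times leave in their order of arrival. With the tails in a heap, choosing the queue takes $O(\log k)$ operations.

\begin{algorithm}[ht!]
\caption{The $\LRQ_k$ algorithm}
\label{alg}
\textbf{Initialization:} every queue has no owner and has tail $-\infty$ \\
\textbf{On arrival of packet $p^j$ of flow $f$:}
\begin{algorithmic}[1]
\If{$f$ owns a queue} let $q$ be that queue
\Else{} let $q$ be a queue with the smallest tail
\EndIf
\State $d^j := \max\{a^j,\ q.tail,\ E^j(d)\}$
\State append $p^j$ to $q$, to be released at time $d^j$
\State $q.owner := f$; \ $q.tail := d^j$
\end{algorithmic}
\end{algorithm}

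For LRQ contracts, $E^j(d)$ is one stored time stamp per flow, as in the original algorithm. We keep the name $\LRQ_k$ when other contracts are used.

\subsubsection{A model for $\LRQ_k$}

Just before $p^j$ is handled, let $y^g$ be the departure time given to the latest packet of flow $g$, or $-\infty$ if there is none. Let $Y_k^j$ be the $k$-th largest of the numbers $y^g$, $g \in \F$, counted with multiplicity.

\begin{lemma}\label{lm-model}
(Model and Output) The departure times of $\LRQ_k$ satisfy
\begin{equation}\label{eq-model}
d^j = \max\{a^j,\ Y^j_k,\ E^j(d)\}.
\end{equation}
On every input, the departure times of every flow are conformant.
\end{lemma}

\subsubsection{Remark on model difference}

For $k=1$ we have $Y_1^j=d^{j-1}$, and (\ref{eq-model}) is the interleaved shaper of \cite{SS16, LB18, Jiang21}. For $k \ge |\F|$ the middle term has no effect, and (\ref{eq-model}) is a bank of per-flow shapers. In the terms of \cite{Qcr}, $\LRQ_k$ takes the group eligibility time to be the $k$-th largest of the flows' latest eligibility times instead of the largest.

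\subsection{Flow and Shaper Models}

\subsubsection{Flow models}

A flow is \emph{$(\sigma,\rho)$-constrained} if the packets arriving in any closed interval of duration $x$ have total length at most $\sigma+\rho x$. A flow that conforms to (\ref{eq-lrq}) is $(l^{f,max},r^f)$-constrained. The next definition says what it means for a set of flows to be well-behaved.

\begin{definition}\label{def-reg}
A set $G \subseteq \F$ is \emph{$\Delta$-regular} in an input if its packets can be given real \emph{reference times} $s^j$ that are conformant for each flow of $G$, are non-decreasing in $j$, and satisfy $s^j \le a^j \le s^j+\Delta$.
\end{definition}

This holds when the flows of $G$ enter a FIFO system with delay bound $\Delta$ at conformant times $s^j$ and then reach the shaper. Nothing is assumed about the other flows. They may exceed their rates, send bursts, or overtake packets of $G$. A subset of a $\Delta$-regular set is $\Delta$-regular with the same reference times.

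For a packet $p^j$ of $G$, let $v_G^j$ be its departure time from an interleaved shaper that is fed with the packets of $G$ only:
\begin{equation}\label{eq-v}
v_G^j = \max\Big\{ a^j,\ \max_{i<j,\ f_{(i)} \in G} v_G^i,\ E^j(v_G) \Big\}.
\end{equation}

\begin{lemma}\label{lm-reg}
If $G$ is $\Delta$-regular with reference times $s$, then $v_G^j \le s^j+\Delta \le a^j+\Delta$ for all its packets. Conversely, if $v_G^j \le a^j+\Delta$ for all packets of $G$, then $G$ is $\Delta$-regular.
\end{lemma}

The first part is the known shaping-for-free property \cite{SS16, LB18, Jiang21}. The second shows that Definition \ref{def-reg} covers every case in which an interleaved shaper would serve $G$ with bounded delay.

\subsubsection{Shaper models}

\begin{definition}\label{def-shaper}
A \emph{$K$-queue shaper} is any rule that, for each input, drops some packets and gives every other packet $p^j$ one of $K$ queues and a finite departure time $d^j \ge a^j$, such that
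(i) the departure times of the kept packets of each flow are conformant, and
(ii) $d^i \le d^j$ whenever $i<j$ and the two packets use the same queue.
It is \emph{online} if its decisions for $p^j$ depend only on $p^1,\dots,p^j$.
\end{definition}

The queues are thus parallel, and a kept packet passes through exactly one. All shapers that we construct are online. The lower bounds on the number of queues do not assume this. They use the following consequence of (ii): packets whose departure times strictly decrease in their order of arrival must all use different queues.

\section{Properties of $\LRQ_k$ Shapers}\label{sec-3}

\subsection{The ``Shaping-for-Free'' Property under Faults}

A mild fault defeats the single queue. Take two LRQ flows whose packets all have $l/r=1$. Flow $g$ arrives at times $1,2,3,\dots$ and is conformant. Flow $f$ has the correct average rate, but sends three packets at once at times $\frac12,\frac72,\frac{13}2,\dots$. The queue receives triples of $f$ and of $g$ in turn, and each triple needs two time units from its first departure to its last. So the traffic of three time units takes four to leave, and the delay of $g$ grows without bound. The set $\{f\}$ is $2$-regular, so a per-flow policer that tolerates an upstream delay of $2$ lets all of $f$ pass.

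The first theorem states that an arbitrary flow costs the other flows at most one queue.

\begin{theorem}\label{th-iso}
(Isolation) Let $G \subseteq \F$ omit at most $t<k$ flows. On every input, each packet of $G$ leaves $\LRQ_k$ no later than it would leave $\LRQ_{k-t}$ fed with the packets of $G$ only.
\end{theorem}

The statement holds for all such $G$ at once, since the algorithm does not depend on $G$. For $k=t+1$ it reads $d^j \le v_G^j$, and Lemma \ref{lm-reg} gives the following.

\begin{corollary}\label{cor-free}
(Shaping for Free) Let $G$ omit at most $t$ flows and be $\Delta$-regular with reference times $s$. Then in $\LRQ_{t+1}$ every packet of $G$ satisfies $d^j \le s^j+\Delta$.
\end{corollary}

A flow that exceeds its rate can still fill the memory. A maximum residence time prevents this, and it now harms no well-behaved flow.

\begin{corollary}\label{cor-drop}
(Backlog) In Corollary \ref{cor-free}, let the shaper drop each packet whose computed delay exceeds $\Delta$, leaving its state unchanged. Then no packet of $G$ is dropped, and $d^j \le s^j+\Delta$ still holds for them. With LRQ contracts, the backlog never exceeds $\sum_{f \in \F}(l^{f,max}+r^f\Delta)$.
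\end{corollary}

\subsection{Properties of $\LRQ_k$ as a Stand-alone Element}

In this subsection all contracts are LRQ contracts, and no upstream FIFO system is assumed. The \emph{normalized load} of a $(\sigma^f,\rho^f)$-constrained flow is $\rho^f/r^f$.

\begin{theorem}\label{th-db}
(Delay Bound) Let every flow $f$ be $(\sigma^f,\rho^f)$-constrained with $\rho^f \le r^f$, and let $\sum_f \rho^f/r^f \le k$. Then in $\LRQ_k$ every packet $p^j$ of a flow $f$ satisfies
\begin{equation}\label{eq-db}
d^j-a^j \le \sum_{g \in \F}\frac{\sigma^g}{r^g} + \Big(1-\frac1k\Big)\frac{\sigma^f}{r^f} - \frac{l^j}{r^f}.
\end{equation}
\end{theorem}

By Theorem \ref{th-iso}, these flows keep the bound (\ref{eq-db}) in $\LRQ_{k+t}$ when $t$ unconstrained flows are added. The next result shows that no other algorithm improves the load condition when bursts are long.

\begin{theorem}\label{th-cap}
(Necessary Condition) Let $\rho^f>0$, let flow $f$ be allowed packets of some length $l^f \le \sigma^f$, and put $n^f=\lfloor \sigma^f/l^f \rfloor$. Suppose a $k$-queue shaper keeps all packets and has bounded delay on every input whose flows are $(\sigma^f,\rho^f)$-constrained. Then $\rho^f \le r^f$ for all $f$, and
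$$ \sum_f \frac{\rho^f}{r^f}\Big(1-\frac{k}{n^f}\Big) \le k . $$
\end{theorem}

Hence any total load above $k$ is infeasible once bursts may contain enough packets. If packets may be arbitrarily short and all $\sigma^f$ are positive, the condition of Theorem \ref{th-db} is both sufficient and necessary.

Assigning queues dynamically matters here. $\LRQ_k$ serves $2k-1$ flows of load $k/(2k-1)$ each. With long bursts, no two of them can permanently share one queue, by Theorem \ref{th-cap}. A static allocation therefore needs $2k-1$ queues.

\section{Properties of General Multi-Queue Shapers}\label{sec-4}

We now allow any form of uncertainty about the well-behaved flows. Let $\G$ be a family of non-empty subsets of $\F$, called \emph{groups}, whose union is $\F$. The shaper knows $\G$. It must protect each group that turns out to be well-behaved.

\begin{definition}\label{def-prot}
A shaper is \emph{$\Delta$-free} for $\G$ if, for every input, every $G \in \G$ and all reference times $s$ with which $G$ is $\Delta$-regular, it keeps all packets of $G$ and gives them $d^j \le s^j+\Delta$. It is \emph{$\Delta$-stable} for $\G$ if the same holds with the last requirement weakened to $\sup_j (d^j-a^j)<\infty$ over the packets of $G$.
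\end{definition}

\begin{definition}\label{def-hb}
Consider flows $f_1,\dots,f_J$ and groups $G_1,\dots,G_J \in \G$ with $f_i \in G_i$ for all $i$. The \emph{height} $h(\G)$ is the largest $J$ for which they can be chosen with $f_m \notin G_i$ for all $m<i$. The \emph{breadth} $b(\G)$ is the largest $J$ for which they can be chosen with $f_m \notin G_i$ for all $m \ne i$.
\end{definition}

These are the usual height and breadth of the lattice of unions of groups. Clearly $b(\G) \le h(\G)$.

\subsection{Queues Needed for Shaping for Free}

Call a contract \emph{non-trivial} if it forbids sending some finite sequence of packets of allowed lengths all at one instant. LRQ and token bucket contracts are non-trivial.

\begin{theorem}\label{th-height}
Let all contracts be non-trivial and let $\Delta>0$. A $K$-queue shaper that is $\Delta$-free for $\G$ exists if and only if $K \ge h(\G)$. Moreover, the departure times
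\begin{equation}\label{eq-gen}
d^j = \max\Big\{ a^j,\ \min_{G \in \G:\ f_{(j)} \in G}\ \max_{g \in G} y^g,\ E^j(d) \Big\}
\end{equation}
can be realized online with $h(\G)$ queues, and this one shaper is $\Delta$-free for every $\Delta$.
\end{theorem}

The case $\G=\{\F\}$, of height one, is the classical shaping-for-free property.

\subsection{Queues Needed for Bounded Delay}

The lower bound for bounded delay needs a granularity condition. For $\eta>0$, call a flow \emph{$\eta$-fine} if one of the following holds:
\begin{itemize}
\item[(a)] it has an LRQ contract and may use all lengths in some non-degenerate interval;
\item[(b)] it has an LRQ contract and may use a length $l$ with $l/r^f \le \eta$;
\item[(c)] it has a token bucket contract with $\beta^f/r^f \le \eta$.
\end{itemize}
A flow of type (a) is $\eta$-fine for every $\eta$.

\begin{theorem}\label{th-breadth}
Let $\Delta>0$ and $b=b(\G)$. There is an online $b$-queue shaper, using the value of $\Delta$, that is $\Delta$-stable for $\G$ and delays no kept packet by more than $|\G|\Delta$. If all flows are $\frac{\Delta}{4b}$-fine, then no shaper with fewer than $b$ queues is $\Delta$-stable for $\G$.
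\end{theorem}

Some granularity condition is unavoidable. Suppose all contracts are LRQ and all packets have the same quotient $l/r=\tau$. Compute the per-flow shaping times, drop a flow from the moment its delay exceeds $\Delta$, and round the other times up to multiples of $\tau$. The result is conformant, and its delays are below $\Delta+\tau$. A strictly decreasing sequence of departure times then has at most $\lceil \Delta/\tau \rceil+1$ terms. That many queues suffice for every $\G$, by the first-fit rule of Appendix \ref{app-height}.

\subsection{Examples}

Let $\G_t$ consist of all sets that omit at most $t$ flows, where $|\F|>t$. In Definition \ref{def-hb}, $G_J$ omits $J-1$ distinct flows, so $h(\G_t) \le t+1$. Taking any $t+1$ flows and letting $G_i$ omit all of them but $f_i$ gives $b(\G_t) \ge t+1$. Both numbers thus equal $t+1$.

\begin{corollary}\label{cor-opt}
(Optimality of $\LRQ_{t+1}$) Let $|\F|>t$ and $\Delta>0$. If the contracts are non-trivial, no $t$-queue shaper is $\Delta$-free for $\G_t$. If all flows are $\frac{\Delta}{4(t+1)}$-fine, no $t$-queue shaper is $\Delta$-stable for $\G_t$.
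\end{corollary}

For fine flows, the step from $t$ to $t+1$ queues therefore goes from loss or unbounded delay to no increase of the delay bound at all.

Faults may also be correlated. Let the flows be partitioned among more than $t$ hosts, and let each group omit all flows of at most $t$ hosts. The flows in Definition \ref{def-hb} then belong to different hosts, and the same argument gives $h=b=t+1$. So $t+1$ queues tolerate $t$ faulty hosts, however many flows each of them has.

Height and breadth can be far apart. For $L$ criticality levels $G_1 \subsetneq \dots \subsetneq G_L$, each to be protected from all flows outside it, $h=L$ and $b=1$.

\section{Achieving Bounded End-to-End Latency}\label{sec-5}

\subsection{Node Structure}

We use the node structure of \cite{SS16, Jiang21}, with LRQ contracts. At an output link, the traffic of each input link passes through a shaper and then joins a FIFO class queue. At the $n$-th node of a path, this queue carries the flows $\F_n$ and is a Guaranteed Rate server with rate $r_n \ge \sum_{f \in \F_n} r^f$ and error term $e_n$. That is, its $j$-th packet leaves by $V^j+e_n$, where $V^0=0$ and $V^j=\max\{a^j,V^{j-1}\}+l^j/r_n$.

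Such a server delays $(\sigma,\rho)$-constrained traffic with $\rho \le r_n$ by at most $\sigma/r_n+e_n$ \cite[Proposition 1]{Jiang21}. The shapers make every flow conformant, including the misbehaving ones. The delay in the class queue is therefore at most
$$ Q_n = \frac{\sum_{f \in \F_n} l^{f,max}}{r_n}+e_n . $$

A misbehaving flow may present arbitrary traffic to each shaper on its route, under its own flow identity and maximum packet length. The shapers and class queues themselves work correctly. On an ingress link, the well-behaved flows reach the shaper conformant. From the class queue of node $n$ to the next shaper, their packets keep their order and take time at most $T_n$.

\subsection{Approach 1: Dedicated Queues}

In this approach, each interleaved shaper is replaced by $\LRQ_{t+1}$.

\begin{corollary}\label{cor-e2e}
In the network above, of any topology, suppose each $\LRQ_{t+1}$ shaper receives at most $t$ misbehaving flows. Then a well-behaved flow that crosses $N$ nodes has e2e delay, counted from its arrival at the first shaper, at most
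$$ \sum_{n=1}^{N} Q_n + \sum_{n=1}^{N-1} T_n . $$
\end{corollary}

This is the bound obtained in \cite[Corollary 7]{Jiang21} for a network without faults.

\subsection{Approach 2: Pooled Queues}

The input links of a node may also share their queues. Let $\F$ be partitioned among $M$ links. A \emph{$t$-fault scenario} is an input together with a set of at most $t$ misbehaving flows, such that the remaining flows of each link form a $\Delta$-regular set. Let $t_m$ be the number of misbehaving flows on link $m$. In the next theorem, $\Delta$-free and $\Delta$-stable mean that the requirements of Definition \ref{def-prot} hold for these $M$ sets in every $t$-fault scenario.

Fix integers $1=k_0<k_1<k_2<\cdots$. Each link has a \emph{stage} $i$, initially $0$, and holds $k_i$ queues. When $p^j$ arrives on a link, the stage of that link is increased, with new queues taken from the pool, for as long as
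\begin{equation}\label{eq-test}
Y^j_{k_i} > a^j+(i+1)\Delta
\end{equation}
and the pool can supply them. Here $Y$ is computed over the flows of that link. The packet then gets the departure time (\ref{eq-model}) with $k=k_i$. Its queue is chosen among those of the link, and updated, as in Algorithm \ref{alg}.

\begin{theorem}\label{th-pool}
Let $\Delta>0$.

(i) With $k_i=i+1$ and $M+t$ queues in total, every well-behaved packet of link $m$ satisfies $d^j \le s^j+(1+t_m)\Delta$ in every $t$-fault scenario.

(ii) With $k_i=\gamma^i$ for an integer $\gamma \ge 2$, and $M+\gamma t$ queues in total, it satisfies
$d^j \le s^j+\big(1+\lceil \log_\gamma (1+t_m) \rceil\big)\Delta$.

(iii) Let every link have more than $t$ flows. If the contracts are non-trivial, the least number of queues of a $\Delta$-free shaper is $M(t+1)$. If all flows are $\frac{\Delta}{4(M+t)}$-fine, the least number of queues of a $\Delta$-stable shaper is $M+t$.
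\end{theorem}

\subsection{Discussion}

Table \ref{tab} compares the approaches. With pooling, a link without faults is still shaped for free, and only a link with faults pays in delay. Dedicated queues avoid this cost and do not need the value of $\Delta$. In both approaches, the number of queues is independent of the number of flows.

\begin{table}[htb]
\caption{Shaping $M$ input links with at most $t \ge 1$ misbehaving flows}
\label{tab}
\begin{center}
\begin{tabular}{l||c|c}
\hline
Shaper & Queues & Bound on $d^j-s^j$ on link $m$ \\ \hline\hline
One interleaved shaper per link & $M$ & none if $t_m \ge 1$ \\ \hline
Pooled, $k_i=i+1$ & $M+t$ & $(1+t_m)\Delta$ \\ \hline
Pooled, $k_i=\gamma^i$ & $M+\gamma t$ & $(1+\lceil \log_\gamma(1+t_m) \rceil)\Delta$ \\ \hline
$\LRQ_{t+1}$ per link & $M(t+1)$ & $\Delta$ \\ \hline
Per-flow shapers & $|\F|$ & $\Delta$ \\ \hline
\end{tabular}
\end{center}
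\end{table}

The results have two limits. First, the lower bounds concern parallel FIFO queues and exact restoration of the contracts. They do not apply to sorted queues, to packets that pass through several shaping queues, or to relaxed output contracts. Second, we have determined the thresholds $M+t$ and $M(t+1)$, but not the smallest delay achievable between them. The factors in Theorem \ref{th-pool}(i) and (ii) are upper bounds only, as is the factor $|\G|$ in Theorem \ref{th-breadth}.

\section{Conclusion}\label{sec-6}

Isolating flows in a shaper does not require a queue for each flow. Replacing the latest departure time in the interleaved shaper by the $k$-th latest among the flows gives a shaper with $k$ FIFO queues. It shapes for free despite $k-1$ misbehaving flows, and as a stand-alone element it carries a normalized load of $k$. Under the stated conditions, neither number can be improved with $k$ parallel queues. For a general family of groups, the queue counts for free shaping and for bounded delay are its height and, for fine flows, its breadth. The trade-off between queues and delay in between these two values remains open.

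\begin{thebibliography}{10}

\bibitem{SS16}
J.~Specht and S.~Samii.
\newblock Urgency-based scheduler for time-sensitive switched {E}thernet networks.
\newblock In {\em 28th Euromicro Conference on Real-Time Systems}, 2016.

\bibitem{LB18}
J.-Y. Le~Boudec.
\newblock A theory of traffic regulators for deterministic networks with application to interleaved regulators.
\newblock {\em IEEE/ACM Transactions on Networking}, 26(6):2721--2733, 2018.

\bibitem{Qcr}
IEEE Std 802.1Qcr-2020.
\newblock Bridges and bridged networks, Amendment 34: Asynchronous traffic shaping, 2020.

\bibitem{Jiang21}
Y.~Jiang.
\newblock Some properties of length rate quotient shapers.
\newblock arXiv:2107.05021, 2021.

\bibitem{TLB20}
L.~Thomas and J.-Y. Le~Boudec.
\newblock On time synchronization issues in time-sensitive networks with regulators and nonideal clocks.
\newblock arXiv:2002.04269, 2020.

\bibitem{TML22}
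L.~Thomas, A.~Mifdaoui, and J.-Y. Le~Boudec.
\newblock Worst-case delay bounds in time-sensitive networks with packet replication and elimination.
\newblock arXiv:2110.05808, 2021.

\bibitem{TLB23}
L.~Thomas and J.-Y. Le~Boudec.
\newblock Network-calculus service curves of the interleaved regulator.
\newblock arXiv:2305.18036, 2023.

\bibitem{Lub25}
T.~L\"ubeck, P.~Meyer, T.~H\"ackel, F.~Korf, and T.~C. Schmidt.
\newblock Asynchronous traffic shaping and redundancy: Avoiding unbounded latencies in in-car networks.
\newblock In {\em IEEE Vehicular Networking Conference}, 2025. arXiv:2504.01946.

\bibitem{DLPSW86}
D.~Dolev, N.~A. Lynch, S.~S. Pinter, E.~W. Stark, and W.~E. Weihl.
\newblock Reaching approximate agreement in the presence of faults.
\newblock {\em Journal of the ACM}, 33(3):499--516, 1986.

\bibitem{HM00}
M.~Hirt and U.~Maurer.
\newblock Player simulation and general adversary structures in perfect multiparty computation.
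\newblock {\em Journal of Cryptology}, 13(1):31--60, 2000.

\bibitem{EI71}
S.~Even and A.~Itai.
\newblock Queues, stacks and graphs.
\newblock In {\em Theory of Machines and Computations}, pages 71--86. Academic Press, 1971.

\bibitem{Tarjan72}
R.~Tarjan.
\newblock Sorting using networks of queues and stacks.
\newblock {\em Journal of the ACM}, 19(2):341--346, 1972.

\bibitem{KW55}
J.~Kiefer and J.~Wolfowitz.
\newblock On the theory of queues with many servers.
\newblock {\em Transactions of the American Mathematical Society}, 78(1):1--18, 1955.

\bibitem{BFC22}
P.~Goyal, P.~Shah, K.~Zhao, G.~Nikolaidis, M.~Alizadeh, and T.~E. Anderson.
\newblock Backpressure flow control.
\newblock In {\em USENIX NSDI}, 2022.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lm-model}}

We show by induction that, between arrivals,
\begin{itemize}
\item[(1)] no flow owns two queues, and a queue owned by $g$ has tail $y^g$;
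\item[(2)] a flow $g$ that owns no queue has $y^g$ at most the smallest tail.
\end{itemize}
Both hold initially. A flow acquires a queue only when it owns none, and the tail of the queue it uses is set to its new $y$. This preserves (1). Tails never decrease, and a flow that loses its queue has $y^g$ equal to the smallest tail at that moment. This preserves (2).

By (1) and (2), the smallest tail equals $Y_k^j$; both are $-\infty$ while some queue is unused. This gives (\ref{eq-model}) when $f=f_{(j)}$ owns no queue. When it owns $q$, we have $Y_k^j \le q.tail=y^f \le E^j(d)$. Then both the algorithm and (\ref{eq-model}) give $\max\{a^j,E^j(d)\}$. Conformance is the inequality $d^j \ge E^j(d)$.

\section{Proof of Lemma \ref{lm-reg}}

We prove $v_G^j \le s^j+\Delta$ by induction over the packets of $G$. In (\ref{eq-v}), the first term is at most $s^j+\Delta$ by Definition \ref{def-reg}. So is the second, by the induction hypothesis and because $s$ is non-decreasing. The third is at most $E^j(s)+\Delta \le s^j+\Delta$ by (\ref{eq-mono}).

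For the converse, put $s^j=v_G^j-\Delta$. These times are non-decreasing. They are conformant, because (\ref{eq-mono}) implies that a common shift preserves conformance. Finally, $a^j \le v_G^j \le a^j+\Delta$ gives $s^j \le a^j \le s^j+\Delta$.

\section{Proof of Theorem \ref{th-iso} and Corollary \ref{cor-drop}}

Mark with a hat the quantities of $\LRQ_{k-t}$ fed with $G$ only. Let $p^j$ belong to $G$, and assume $d^i \le \hat d^i$ for all earlier packets of $G$. Then $y^g \le \hat y^g$ for all $g \in G$, and $E^j(d) \le E^j(\hat d)$ by (\ref{eq-mono}).

If $Y_k^j>-\infty$, at least $k$ flows have $y^g \ge Y_k^j$, and at least $k-t$ of them are in $G$. Hence $Y_k^j \le \hat Y_{k-t}^j$, which also holds when $Y_k^j=-\infty$. Comparing the three terms of (\ref{eq-model}) gives $d^j \le \hat d^j$. This proves the theorem.

For the corollary, note that the shaper with dropping treats the kept packets as $\LRQ_{t+1}$ treats the input with the dropped packets deleted. Suppose $p^j$ is the first dropped packet of $G$. Cut the input after $p^j$ and delete the earlier dropped packets. The set $G$ is still $\Delta$-regular, so by Corollary \ref{cor-free} the time computed for $p^j$ is at most $s^j+\Delta \le a^j+\Delta$. This contradicts its being dropped. So all packets of $G$ are kept, and Corollary \ref{cor-free} applies to the input of kept packets.

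The packets present at a time $x$ leave during $[x,x+\Delta]$, and the output of flow $f$ is $(l^{f,max},r^f)$-constrained. This gives the backlog bound.

\section{Proof of Theorem \ref{th-db}}

Put $w^j=l^j/r^{f_{(j)}}$, $u^f=\rho^f/r^f$, $B^f=\sigma^f/r^f$ and $B=\sum_f B^f$.

\paragraph{A reference system.} Each flow has a virtual finish time $F^f$, initially $0$. When $p^j$ of flow $f$ arrives, let
$$ S^j=\max\{a^j,\ F^f,\ \text{the $k$-th largest of the } F^g\}, $$
and then set $F^f:=S^j+w^j$. We claim that $d^j \le S^j$. If this holds for all earlier packets, then just before $p^j$ we have $y^g \le F^g$ for all $g$, and $E^j(d) \le F^f$ by (\ref{eq-lrq}). The claim for $p^j$ now follows from (\ref{eq-model}).

\paragraph{State variables.} At time $z$, let $x^f=\max\{F^f-z,0\}$. Let $W$ be the $k$-th largest of the $x^f$ and $X$ the sum of the $k$ largest, padding with zeros if $|\F|<k$.

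Let $c^f$ be the content of a bucket of depth $B^f$ that starts full, fills at rate $u^f$, and loses $w^j$ at each arrival of $f$. At any moment, $c^f$ equals $B^f$ plus the refill minus the losses since the bucket was last full. The traffic constraint therefore gives $0 \le c^f \le B^f$.

We show that the following hold at all times, with simultaneous arrivals handled one by one:
\begin{align}
X+\sum_g c^g &\le kB, \label{eq-i1}\\
x^f+c^f &\le B+\Big(1-\frac1k\Big)B^f \qquad \text{for all } f. \label{eq-i2}
\end{align}
Both hold at time $0$, when $x^f=0$ and $c^f=B^f$.

\paragraph{At an arrival.} When $p^j$ of flow $f$ arrives, $x^f$ becomes $\max\{x^f,W\}+w^j$ and $c^f$ falls by $w^j$. Raising $x^f$ to $\max\{x^f,W\}$ leaves $X$ unchanged and puts $x^f$ among the $k$ largest. So $X$ grows by exactly $w^j$, and (\ref{eq-i1}) is preserved.

In terms of the old values, the new value of $x^f+c^f$ is $\max\{x^f+c^f,\ W+c^f\}$. Since $X \ge kW$, (\ref{eq-i1}) gives $kW+c^f \le kB$. Hence
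$$ W+c^f \le B+\Big(1-\frac1k\Big)c^f \le B+\Big(1-\frac1k\Big)B^f , $$
and (\ref{eq-i2}) is preserved.

\paragraph{Between arrivals.} While $x^f>0$, the sum $x^f+c^f$ does not increase, because $u^f \le 1$. Once $x^f=0$, the sum is at most $B^f \le B$. So (\ref{eq-i2}) is preserved.

While $W>0$, $X$ falls at rate $k$ and $\sum_g c^g$ grows at rate at most $\sum_g u^g \le k$. Once $W=0$, at most $k-1$ flows have $x^g>0$, and $X=\sum_g x^g$. Each of these flows has $x^g+c^g \le B+B^g$ by (\ref{eq-i2}), and each other flow has $x^g+c^g \le B^g$. Summing gives $X+\sum_g c^g \le (k-1)B+B$. So (\ref{eq-i1}) is preserved.

\paragraph{The bound.} Just after $p^j$ arrives, $x^f=S^j+w^j-a^j$. With $d^j \le S^j$, $c^f \ge 0$ and (\ref{eq-i2}), this gives (\ref{eq-db}).

\section{Proof of Theorem \ref{th-cap}}

Let flow $f$ send a burst of $n^f$ simultaneous packets of length $l^f$ every $P^f=n^f l^f/\rho^f$ time units. This traffic is $(\sigma^f,\rho^f)$-constrained. Choose the phases in $[0,P^f)$ one flow after another so that no two bursts coincide; each choice excludes only countably many values.

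Let $C$ bound the delay on this input. At least $T/P^f-1$ bursts of $f$ arrive in $[0,T]$, and they leave during $[0,T+C]$. Departures of $f$ are at least $l^f/r^f$ apart, so letting $T \to \infty$ gives $\rho^f \le r^f$.

For each burst and each queue that it uses, consider the interval from the first to the last departure of the burst's packets in that queue. If there are $m$ such packets, the interval has length at least $(m-1)l^f/r^f$. The intervals of one burst therefore have total length at least $(n^f-k)l^f/r^f$. By FIFO order, the intervals of different bursts in one queue have disjoint interiors. Summing over the $k$ queues,
$$ \sum_f \Big(\frac{T}{P^f}-1\Big)\max\{n^f-k,0\}\,\frac{l^f}{r^f} \le k(T+C). $$
Dividing by $T$ and letting $T \to \infty$ proves the theorem.

\section{Proof of Theorem \ref{th-height}}\label{app-height}

\subsection*{Sufficiency}

Keep all packets and use (\ref{eq-gen}). For every $G \in \G$, induction gives $d^j \le v_G^j$ for the packets of $G$. Indeed, the middle term of (\ref{eq-gen}) is at most $\max_{g \in G} y^g$, which by the induction hypothesis is at most the middle term of (\ref{eq-v}). The last terms compare by (\ref{eq-mono}). By Lemma \ref{lm-reg}, the requirement of $\Delta$-freeness is met for every $\Delta$.

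Assign queues by \emph{first fit}: number the queues $1,2,\dots$ and append $p^j$ to the first one whose tail is at most $d^j$, an unused queue having tail $-\infty$. When a packet joins a queue $q>1$, the last packet appended to queue $q-1$ arrived earlier and departs strictly later. So if queue $J$ is ever used, following these links backwards gives indices $j_1<\dots<j_J$ with $d^{j_1}>\dots>d^{j_J}$.

Let $f_i$ be the flow of $p^{j_i}$, and let $G_i \ni f_i$ attain the minimum in (\ref{eq-gen}) for that packet. When $p^{j_i}$ is handled, every $m<i$ satisfies
$$ y^{f_m} \ge d^{j_m} > d^{j_i} \ge \max_{g \in G_i} y^g . $$
Hence $f_m \notin G_i$ for $m<i$, and $J \le h(\G)$.

\subsection*{Necessity}

\begin{lemma}\label{lm-test}
Let $\Delta>0$, and let $f_1,\dots,f_J$ be distinct flows with non-trivial contracts. There are times $\theta_1>\dots>\theta_J$ and an input of these flows only, in which packets $p_1,\dots,p_J$ of $f_1,\dots,f_J$ arrive in this order, such that for each $i$:

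(i) a shaper that keeps all packets of $f_i$ releases $p_i$ no earlier than $\theta_i$;

(ii) the set $\F \setminus \{f_1,\dots,f_{i-1}\}$ is $\Delta$-regular, with reference time $\theta_i-\Delta$ for $p_i$.
\end{lemma}

\noindent\emph{Proof.} For each $f_i$, take a shortest sequence of packets that may not all be sent at one instant. Call its last packet $p_i$ and the others its \emph{opening packets}. The opening packets may all be sent at time $0$, and the earliest time then allowed for $p_i$ is some $\tau_i>0$.

Choose $\eta>0$ with $2J\eta \le \min\{\Delta,\tau_1,\dots,\tau_J\}$, and $T$ so large that all arrival times below are non-negative. Put $\theta_i=T-i\eta$. The opening packets of $f_i$ arrive at $\theta_i-\tau_i$, and $p_i$ arrives at $T-(2J+1-i)\eta$. All opening packets thus arrive before $T-2J\eta$, and $p_1,\dots,p_J$ arrive in this order during $[T-2J\eta,\ \theta_J)$.

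The opening packets of $f_i$ leave no earlier than $\theta_i-\tau_i$. So (\ref{eq-mono}) gives (i).

For (ii), consider the flows $f_m$ with $m \ge i$. Give each of their opening packets its arrival time minus $\Delta$ as reference time, and give each $p_m$ the reference time $\theta_i-\Delta$. These times are non-decreasing in arrival order, since the opening packets arrive first and before $\theta_i$. They are conformant, since the earliest time allowed for $p_m$ is $\theta_m-\Delta \le \theta_i-\Delta$. Finally, the arrival time of $p_m$ lies in $[T-2J\eta,\theta_J) \subseteq [\theta_i-\Delta,\theta_i]$. \hfill$\Box$

\medskip
Take $f_i$ and $G_i$ as in the definition of height, with $J=h(\G)$. The flows $f_i$ are distinct, and $G_i \subseteq \F \setminus \{f_1,\dots,f_{i-1}\}$. On the input of Lemma \ref{lm-test}, part (ii) forces a $\Delta$-free shaper to keep all packets of $f_i$ and to release $p_i$ by $\theta_i$. By part (i), it releases $p_i$ exactly at $\theta_i$. These times strictly decrease in arrival order, so $J$ queues are needed.

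\section{Proof of Theorem \ref{th-breadth}}

\subsection*{Sufficiency}

\paragraph{The shaper.} It computes $v_G$ for every $G \in \G$. A group is \emph{live} as long as all its packets so far, including the one just arrived, satisfy $v_G^j \le a^j+\Delta$. By Lemma \ref{lm-reg}, a $\Delta$-regular group stays live forever. A packet is dropped exactly when its flow is in no live group.

The shaper maintains a \emph{cover}: a family of live groups that has the same union as all the live groups, and is minimal under inclusion. Each member of a cover contains a flow that lies in no other member. So a cover has at most $b$ members. Each member gets its own queue, and each covered flow is attached to one member that contains it.

These choices are kept until a member of the cover ceases to be live. They are then made afresh, before the current packet is placed. This divides the run into \emph{phases} $0,1,2,\dots$. A kept packet joins the queue $q$ of the group its flow is attached to, with
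$$ d^j=\max\{a^j,\ q.tail,\ E^j(d)\}. $$
Tails are not reset between phases, so this is an online $b$-queue shaper.

\paragraph{The delay.} We claim that a packet $p^j$ kept in phase $i$, whose flow is attached to $G$, satisfies
\begin{equation}\label{eq-phase}
d^j \le v_G^j+i\Delta \le a^j+(i+1)\Delta .
\end{equation}
The second inequality holds because $G$ is live. We prove the first by induction on $j$. By the induction hypothesis, every packet $p^m$ kept in an earlier phase has $d^m \le a^m+i\Delta$.

Consider the last packet appended to $q$, if there is one. If it is from an earlier phase, then $q.tail \le a^j+i\Delta$. Otherwise it is an earlier packet $p^m$ of this phase attached to $G$, and $q.tail \le v_G^m+i\Delta$. In both cases $q.tail \le v_G^j+i\Delta$.

Every earlier packet $p^m$ of flow $f_{(j)}$ was kept, since $G$ was live at that time. It satisfies $d^m \le v_G^m+i\Delta$: by the induction hypothesis if it is from this phase, and by $a^m \le v_G^m$ otherwise. So (\ref{eq-mono}) gives $E^j(d) \le E^j(v_G)+i\Delta \le v_G^j+i\Delta$. Together with $a^j \le v_G^j$, this proves (\ref{eq-phase}).

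In phase $i$, at least $i$ groups have ceased to be live. If a packet is kept in that phase, some group is live, so $i+1 \le |\G|$. The delay is therefore at most $|\G|\Delta$.

\subsection*{Necessity}

The idea is that a flow sending at its full rate can hardly win back delay once it has suffered it. If the delays are bounded, each flow settles near a constant delay. The input then presents the flows in the arrival order that is worst for these constants.

\begin{lemma}\label{lm-ratchet}
Let $\Delta>0$, and let $J$ distinct flows be $\eta$-fine with $\eta=\Delta/(4J)$. There is an input of these flows only, in which each single flow is $\Delta$-regular, such that keeping all packets with bounded delay requires at least $J$ queues.
\end{lemma}

\noindent\emph{Proof.} \emph{Reference times.} Each flow sends at its full rate:
$$ s^{f,1}=0, \qquad s^{f,i+1}=s^{f,i}+\frac{l^{f,i}}{r^f}. $$
Let $\pi_1,\pi_2,\dots$ run periodically through all bijections from the $J$ flows to $\{1,\dots,J\}$. We choose $T>\Delta$ and the packet lengths so that, for each $m \ge 1$, flow $f$ has a packet with reference time in the window
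\begin{equation}\label{eq-win}
\big[\, mT+(3\pi_m(f)-3)\eta,\ \ mT+(3\pi_m(f)-2)\eta \,\big].
\end{equation}
One such packet is called the \emph{marked packet} of $f$ in round $m$.

A flow of type (b) or (c) uses a constant length $l$ with $l/r^f \le \eta$, so it meets every window. For a flow of type (a), the quotients $l/r^f$ fill an interval $[\tau',\tau'']$ with $0<\tau'<\tau''$. Sums of $n$ quotients fill $[n\tau',n\tau'']$, and these intervals cover all large reals. The left ends of the flow's successive windows are at least $T-\Delta$ apart, and the first is at least $T$. For large $T$ they can therefore all be hit exactly.

The reference times are conformant; for type (c) this uses $l \le \beta^f$. Moreover, by (\ref{eq-lrq}) or (\ref{eq-tb}), any conformant departure times of these packets satisfy
\begin{equation}\label{eq-keep}
d^{f,i}-s^{f,i} \ \ge\ d^{f,i'}-s^{f,i'}-\eta \qquad \text{for } i'<i .
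\end{equation}

\emph{Arrival times.} A packet with reference time $s<T$ arrives at time $s$. A packet of $f$ with reference time $s \in [mT,(m+1)T)$, $m \ge 1$, arrives at
$$ \max\{s,\ mT+(4J-\pi_m(f))\eta\}. $$
This lies in $[s,s+\Delta]$. It is non-decreasing along each flow, since $T>\Delta$. Merge the flows by arrival time, keeping the order within each flow. Each single flow is then $\Delta$-regular.

The windows (\ref{eq-win}) end before $mT+3J\eta$. So the marked packet of $f$ in round $m$ arrives exactly at $mT+(4J-\pi_m(f))\eta$. The marked packets of a round thus arrive at distinct times, in decreasing order of $\pi_m$.

\emph{Counting queues.} Suppose all packets are kept with bounded delay. Then $Z^f=\sup_i (d^{f,i}-s^{f,i})$ is finite. Some packet of $f$ has $d-s>Z^f-\eta$. By (\ref{eq-keep}), all later packets of $f$ satisfy
\begin{equation}\label{eq-settle}
Z^f-2\eta < d-s \le Z^f .
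\end{equation}
Choose a round $m$ in which (\ref{eq-settle}) holds for all marked packets and $\pi_m$ orders the flows by non-decreasing $Z^f$. Such a round exists, because every bijection recurs infinitely often.

Let $\pi_m(g)=\pi_m(f)+1$, and let $s_f,d_f,s_g,d_g$ be the times of the two marked packets. By (\ref{eq-win}), $s_g \ge s_f+2\eta$. Hence
$$ d_g > s_g+Z^g-2\eta \ge s_f+Z^f \ge d_f . $$
The $J$ marked packets therefore depart in strictly increasing order of $\pi_m$, which is the reverse of their arrival order. They need $J$ queues. \hfill$\Box$

\medskip
Take $f_i$ and $G_i$ as in the definition of breadth, with $J=b$, and use the input of Lemma \ref{lm-ratchet}. The only flow of $G_i$ that sends packets is $f_i$, so every $G_i$ is $\Delta$-regular. A $\Delta$-stable shaper must keep all packets with bounded delay, and so it has at least $b$ queues.

\section{Proof of Corollary \ref{cor-e2e}}

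Let $z_n$ be the time at which a given well-behaved packet leaves the shaper of node $n$ and joins the class queue. At the first shaper the well-behaved flows form a $0$-regular set. So $z_1$ equals the packet's arrival time, by Corollary \ref{cor-free}.

All well-behaved flows of its shaper at node $n+1$ come from the class queue of node $n$. Use as reference times the times at which their packets joined that queue. These are conformant by Lemma \ref{lm-model}. They are non-decreasing in arrival order by FIFO, and they precede the arrivals by at most $Q_n+T_n$. Corollary \ref{cor-free} gives $z_{n+1} \le z_n+Q_n+T_n$. Summing over $n<N$ and adding $Q_N$ for the last class queue proves the bound.

\section{Proof of Theorem \ref{th-pool}}

\paragraph{Parts (i) and (ii).} Fix a link $m$. As in the proof of Lemma \ref{lm-model}, its used queues have distinct owners, and a queue owned by $g$ has tail $y^g$. The smallest of its $k_i$ tails is therefore at most $Y^j_{k_i}$. The tail of a queue owned by $f_{(j)}$ is at most $E^j(d)$. So $d^j$ is at least the tail of the chosen queue, and the queues are FIFO.

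Let $G$ be the set of well-behaved flows of the link, and let $i^*$ be the least $i$ with $k_i>t_m$. Assume for now that the pool is unlimited. We prove by induction over the packets of the link that the stage never exceeds $i^*$, and that every packet of $G$ satisfies
\begin{equation}\label{eq-pool}
d^j \le s^j+(i^*+1)\Delta .
\end{equation}

Let $p^j$ be any packet of the link. Let $\bar s$ be the reference time of the latest earlier packet of $G$, or $-\infty$ if there is none. Then $\bar s \le a^j$, and $\bar s \le s^j$ if $p^j$ belongs to $G$. By the induction hypothesis, $y^g \le \bar s+(i^*+1)\Delta$ for all $g \in G$. Fewer than $k_{i^*}$ flows of the link are outside $G$, so
\begin{equation}\label{eq-ystar}
Y^j_{k_{i^*}} \le \bar s+(i^*+1)\Delta .
\end{equation}
Hence (\ref{eq-test}) fails at stage $i^*$, and the stage does not exceed $i^*$.

Now let $p^j$ belong to $G$ and be placed at stage $i$. If $i=i^*$, then (\ref{eq-ystar}) gives $Y^j_{k_i} \le s^j+(i^*+1)\Delta$. If $i<i^*$, then (\ref{eq-test}) fails at stage $i$, and
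$$ Y^j_{k_i} \le a^j+(i+1)\Delta \le s^j+(i+2)\Delta \le s^j+(i^*+1)\Delta . $$
The other two terms of (\ref{eq-model}) obey the same bound, by $a^j \le s^j+\Delta$ and by (\ref{eq-mono}). This proves (\ref{eq-pool}).

For $k_i=i+1$ we have $i^*=t_m$ and $k_{i^*}=1+t_m$. For $k_i=\gamma^i$ we have $i^*=\lceil \log_\gamma(1+t_m) \rceil$ and $k_{i^*} \le 1+\gamma t_m$. Summing over the links, at most $M+t$ and $M+\gamma t$ queues, respectively, are ever requested. The pools of these sizes thus behave as unlimited ones, which proves (i) and (ii).

\paragraph{Part (iii).} Using $\LRQ_{t+1}$ on each link gives a $\Delta$-free shaper with $M(t+1)$ queues, by Corollary \ref{cor-free}. For the lower bound, choose $t+1$ flows on each link, list them as $f_1,\dots,f_J$ with $J=M(t+1)$, and take the input of Lemma \ref{lm-test}.

Fix $i$, and declare as misbehaving those of $f_1,\dots,f_{i-1}$ that are on the link of $f_i$. There are at most $t$ of them. By part (ii) of the lemma, the other flows of that link form a $\Delta$-regular set in which $p_i$ has reference time $\theta_i-\Delta$. Every other link is $\Delta$-regular by the same part with index $1$. This is a $t$-fault scenario, so a $\Delta$-free shaper keeps the packets of $f_i$ and releases $p_i$ exactly at $\theta_i$. The input is the same for all $i$, and hence $J$ queues are needed.

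Part (i) gives a $\Delta$-stable shaper with $M+t$ queues. For the lower bound, choose $t+1$ flows on the first link and one flow on each other link. Take the input of Lemma \ref{lm-ratchet} with $J=M+t$. Declaring any $t$ of the chosen flows of the first link as misbehaving leaves one sending flow on each link, so it gives a $t$-fault scenario. Every chosen flow is well-behaved in at least one of these scenarios. A $\Delta$-stable shaper must therefore keep all packets with bounded delay, which requires $M+t$ queues.

\end{document}
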